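# Limits of Cluster Selection in the Reduction of Second-Order Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to absolute constants, how closely the best clustering can be approached when a second-order network is reduced by Galerkin projection and the position error is measured in the $\mathcal H_2$-norm. For unit masses, uniform damping $\alpha$, and nonzero Laplacian eigenvalues in $[1/\kappa,1]$ with $\kappa\ge2$, the answer is the factor $\Gamma=\sqrt{\kappa+\alpha^{-2}}$. An algorithm that runs in polynomial time, builds a hierarchy, and reads only vertex dissimilarities comes within $O(\Gamma)$ of the optimum. Each of these three features alone forces a worst-case loss of $\Omega(\Gamma)$, even with one input. The first lower bound assumes $\mathrm P\ne\mathrm{NP}$, and the other two are unconditional. Finally, for star networks with exponentially small damping, it is NP-hard to tell whether five clusters give an arbitrarily small relative error or every proper reduction has relative error at least one.

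## I. INTRODUCTION

Merging vertices is a natural way to simplify a mass-damper-spring network, because the result is again such a network. The difficulty is to decide which vertices to merge. Cheng, Kawano and Scherpen [1] measure the dissimilarity of two vertices by the $\mathcal H_2$-distance between their transfer functions, build a dendrogram by average linkage, and project onto the clusters. They compute the resulting error exactly and note that other clustering rules could be substituted. However, they do not compare this error with that of the best clustering. Selecting clusters of minimal error is described as an open problem in [2].

Earlier error analyses concern a given partition. Almost equitable partitions admit an error formula [3]. General partitions admit upper bounds in terms of cluster reducibility [4], dissimilarities [5], or a projected Gramian [6, Sec. 3.1], and a related bound motivates the use of $k$-means in [7]. On the negative side, the problem on a complete graph with many inputs is Euclidean $k$-means, which is NP-hard to approximate within some constant [8]. We know of no earlier lower bound that grows with the physical parameters of the network.

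In this paper, we prove such bounds and show that they have the right order for unit masses and uniform damping $\alpha$. If $\lambda_2$ and $\lambda_n$ are the extreme nonzero Laplacian eigenvalues, the governing quantity is $\Gamma=(\lambda_n/\lambda_2+\lambda_n/\alpha^2)^{1/2}$.

First, replacing average linkage by a nested $k$-means rule gives an error within $O(\Gamma)$ of the optimum at every order. This step combines standard tools: an estimate in the style of Céa's lemma and of [6], and the nesting technique of [9], [10].

Second, and this is the main result, the factor $\Gamma$ cannot be improved by any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$, by any hierarchy, or by any rule that sees only the transfer function. With many inputs and a well-conditioned Laplacian, it is also NP-hard to distinguish relative error $O(\alpha)$ from a constant one.

Third, when the damping may be exponentially small, extra clusters do not help. It is NP-hard to remove even one vertex from a star with relative error below one, even if five clusters would be almost exact.

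The constructions exploit spurious resonance and artificial stiffening, two effects known in numerical analysis as spectral pollution and locking. They also borrow the double cover of Gremban [11] and the link between exact covers and sparse solutions of linear systems [12].

Section II states the problem, and Section III proves the upper bound. Section IV gives the matching lower bounds, Section V treats stars, and Section VI concludes.

*Notation:* The Euclidean norm is $|\cdot|$. For transfer functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal H_2$, and for constant matrices $\|\cdot\|_2$ is the spectral norm. Subscripts that are sets select subvectors and submatrices. The all-ones vector is $\mathbf 1$, and $\mathbf e_{vv'}=\mathbf e_v-\mathbf e_{v'}$. Algorithms receive rational data in binary. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## II. PROBLEM FORMULATION

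Consider the network system
$$\boldsymbol\Sigma:\quad \ddot x+\alpha\dot x+Lx=Fu,\qquad x\in\mathbb R^n,\quad\alpha>0. \tag{1}$$
This is the model of [1] with $M=I$ and $D=\alpha I$, so lower bounds for (1) also apply to that model.

**Assumption 1.** *$L$ is the Laplacian of a connected undirected weighted graph, and $\mathbf 1^\top F=0$.*

The condition on $F$ loses nothing, since every clustering reproduces the response along $\mathbf 1$ exactly. For $\kappa\ge2$, let $\mathcal N(\alpha,\kappa)$ be the class of such systems whose nonzero Laplacian eigenvalues lie in $[1/\kappa,1]$. Every system (1) belongs to one of these classes after rescaling time. Put
$$\Gamma=\sqrt{\kappa+\alpha^{-2}},\qquad p=p(s)=s^2+\alpha s.$$

We identify a clustering with its binary characteristic matrix $P$. The full and reduced transfer functions are
$$\eta=(pI+L)^{-1}F,\qquad \hat\eta=P(pP^\top P+P^\top LP)^{-1}P^\top F. \tag{2}$$
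Write $E(P)=\|\eta-\hat\eta\|$, and let $E_r^*$ be its minimum over clusterings with at most $r$ clusters. The dissimilarities are $\mathcal D_{vv'}=\|\eta_v-\eta_{v'}\|$, where $\eta_v$ is row $v$ of $\eta$. Both $E(P)^2$ and $\mathcal D_{vv'}^2$ are rational for rational data, and Lyapunov equations give them in polynomial time.

**Problem 1.** *Given $\boldsymbol\Sigma$ and $r$, select a clustering $P$ with at most $r$ clusters such that $E(P)$ exceeds $E_r^*$ by as small a factor as possible.*

A *dendrogram* is a sequence $P^{(n)},\dots,P^{(1)}$ in which $P^{(r)}$ has $r$ clusters and refines $P^{(r-1)}$. The following scalar facts are used throughout.

**Lemma 1.** *For $a,b>0$,*
$$\Big\langle\frac1{p+a},\frac1{p+b}\Big\rangle=\frac{2\alpha}{(a-b)^2+2\alpha^2(a+b)}, \tag{3}$$
$$\Big\|\frac1{p+a}\Big\|^2=\frac1{2\alpha a},\qquad \Big\|\frac1{(p+a)^2}\Big\|^2=\frac1{2a}\Big(\frac1a+\frac1{\alpha^2}\Big)\Big\|\frac1{p+a}\Big\|^2. \tag{4}$$
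*On the imaginary axis,*
$$\frac a{|p+a|^2}\le\frac1a+\frac1{\alpha^2}. \tag{5}$$

*Proof.* Let $y,z$ be the two impulse responses in (3), and put $X=\int yz$, $Y=\int\dot yz=-\int y\dot z$ and $Z=\int\dot y\dot z$. Integrating the derivatives of $\dot yz$, $y\dot z$ and $\dot y\dot z$ gives
$$Z=aX+\alpha Y=bX-\alpha Y,\qquad 1=2\alpha Z+(b-a)Y.$$
Solving for $X$ yields (3). Evaluating (3) and its derivative $\partial_a\partial_b$ at $b=a$ yields (4). For $s=\mathrm i\omega$, we have $\sqrt a\le|a-\omega^2|/\sqrt a+|\alpha\omega|/\alpha$, and (5) follows by Cauchy–Schwarz. □

## III. A GUARANTEE FOR DISSIMILARITY-BASED CLUSTERING

Let $\Pi$ be the orthogonal projector onto the range of $P$. The $k$-means cost of the points $\eta_v$ is
$$J(P)^2=\|(I-\Pi)\eta\|^2=\sum_{\text{clusters }\mathcal C}\frac1{2|\mathcal C|}\sum_{v,v'\in\mathcal C}\mathcal D_{vv'}^2. \tag{6}$$

**Proposition 1.** *For every system in $\mathcal N(\alpha,\kappa)$ and every clustering, $J(P)\le E(P)\le\Gamma J(P)$.*

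*Proof.* Split $\mathbf 1^\perp$ into its intersection with the range of $P$ and the orthogonal complement of that range. In these coordinates, $(pI+L_{11})\eta_1+L_{12}\eta_2=F_1$ and $\hat\eta=((pI+L_{11})^{-1}F_1,0)$. Hence
$$\eta-\hat\eta=\big(-(pI+L_{11})^{-1}L_{12}\eta_2,\ \eta_2\big),\qquad\|\eta_2\|=J(P). \tag{7}$$
Since $L^2\preccurlyeq L$, we have $L_{12}L_{12}^\top\preccurlyeq L_{11}-L_{11}^2$. On the imaginary axis, (5) therefore gives
$$\|(pI+L_{11})^{-1}L_{12}\|_2^2\le\max_{1/\kappa\le a\le1}\frac{a(1-a)}{|p+a|^2}\le\Gamma^2-1.$$
Both inequalities now follow from (7). □

Average linkage does not inherit a guarantee from this estimate.

**Example 1.** *Let $n=2N+1$ and $L=I-\mathbf 1\mathbf 1^\top/n$, so that $L_{12}=0$ and $E=J$. Obtain $F$ by centering a vector with $N$ entries $0$, $N$ entries $1$ and one entry $3$. For $r=2$, the rule of [1] merges the two large groups and has $E^2=N/(4\alpha)$. Attaching the last vertex to the second group gives $E^2<2/\alpha$. The loss exceeds $\sqrt{N/8}$ although $\Gamma$ is fixed.*

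We use the following known result [13]. There are an absolute constant $\rho$ and a polynomial-time algorithm which, given $r$ and the squared distances of finitely many Euclidean points, returns a partition $B_r$ into at most $r$ classes whose value of $J$ is within a factor $\rho$ of the minimum.

**Algorithm 1** (Nested clustering)

1. Compute $B_1,\dots,B_n$ from the dissimilarities.
2. Merge all vertices with zero dissimilarity.
3. Let $j$ increase through the integers from the smallest to the largest value of $\lceil\log_4J(B_r)\rceil$, taken over $r$ with $J(B_r)>0$. For each $j$, take the least $r$ with $J(B_r)\le4^j$. Assign each current cluster to the centroid of $B_r$ nearest to its own centroid, and merge clusters with the same assignment. Call the result $A_j$.
4. Perform all these merges one at a time to obtain a dendrogram.

**Theorem 1.** *Algorithm 1 runs in polynomial time and reads only the dissimilarities. For every system in $\mathcal N(\alpha,\kappa)$, its dendrogram satisfies $E(P^{(r)})\le8\rho\,\Gamma E_r^*$ for all $r$.*

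*Proof.* Squared distances between centroids are rational linear combinations of the $\mathcal D_{vv'}^2$, and $j$ takes polynomially many values. This proves the first assertion.

In step 3, let $a_v$ be the current centroid of vertex $v$, and let $b_v$ be its centroid in $B_r$. The distance from $\eta_v$ to its assigned centroid is at most
$$\|\eta_v-a_v\|+\|a_v-b_v\|\le2\|\eta_v-a_v\|+\|\eta_v-b_v\|.$$
Thus $J(A_j)\le2J(A_{j-1})+4^j$. The initial cost is zero, so $J(A_j)\le2\cdot4^j$ by induction.

If $4^{j-1}<J(B_r)\le4^j$, then $A_j$ has at most $r$ clusters and is refined by $P^{(r)}$. Hence $J(P^{(r)})\le8J(B_r)$. If $J(B_r)=0$, the same inequality follows from step 2. Proposition 1 completes the proof. □

## IV. LOWER BOUNDS FOR CLUSTER SELECTION

Section IV-A constructs networks in which only prescribed pairs of vertices are worth merging. Sections IV-B and IV-C then derive the lower bounds. The source of hardness is the following theorem on three-dimensional matching.

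**Lemma 2.** [14] *There are absolute constants $\Delta\ge3$ and $\gamma>0$ with the following property. Given a family of triples on $3k$ elements, each element lying in at most $\Delta$ triples, it is NP-hard to distinguish whether the family contains $k$ disjoint triples (a yes-instance) or at most $(1-\gamma)k$ disjoint triples (a no-instance).*

Throughout this section, $\alpha>0$ and $\kappa\ge2$ are rational, and
$$\lambda=\frac5{4\kappa},\qquad q=p+\lambda,\qquad\nu=\lceil\sqrt\kappa\,\rceil,\qquad\beta=\frac1{100\Delta\nu},\qquad\tau=\sqrt2\,\|q^{-1}\|.$$
From (4) we obtain
$$\|q^{-2}\|\ge\tfrac12\sqrt\kappa\,\Gamma\,\|q^{-1}\|. \tag{8}$$

### A. Mirror Networks

**Definition 1.** *A **template** consists of a set of nodes, each **light** ($\nu_i=1$) or **heavy** ($\nu_i=\nu$), a rational symmetric matrix $H$ indexed by the nodes, and rational numbers $W_{ij}=W_{ji}\ge|H_{ij}|$ for $i\ne j$, such that*
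$$w_i:=\sum_{j\ne i}\frac{\nu_j}{\nu_i}W_{ij}<H_{ii}-\frac1\kappa<\frac14\quad\text{for all }i. \tag{9}$$

Unless stated otherwise, $H_{ii}=\lambda$ at heavy nodes, $H_{ii}=\lambda+1/16$ at light nodes, unspecified entries are zero, and $W_{ij}=|H_{ij}|$. Condition (9) then holds if $w_i<1/(4\kappa)$ at heavy nodes and $w_i\le1/16$ at light nodes.

The *mirror network* of a template has two sets $V_i^+,V_i^-$ of $\nu_i^2$ vertices for each node $i$. With $n$ the total number of vertices, its edge weights are the sums of three contributions:

- $(W_{ij}-\sigma\sigma'H_{ij})/(2\nu_i\nu_j)$ between each vertex of $V_i^\sigma$ and each vertex of $V_j^{\sigma'}$, for $i\ne j$;
- $(H_{ii}-1/\kappa-w_i)/(2\nu_i^2)$ between each vertex of $V_i^+$ and each vertex of $V_i^-$;
- $1/(\kappa n)$ between any two vertices.

The two vertices of a light node are called *twins*. For a set $T$ of light nodes, $P_T$ is the clustering that merges the twins of each node in $T$ and nothing else. The set of all nodes outside $T$ is denoted by $S$. Let $U$ be the matrix whose column $U_i$ equals $\pm1/\nu_i$ on $V_i^\pm$ and zero elsewhere. Then $U^\top U=2I$. Put $\mathcal U=\ker U^\top$.

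**Lemma 3.** *The Laplacian $L$ of a mirror network has its nonzero eigenvalues in $[1/\kappa,1]$ and satisfies $LU=UH$. The subspace $\mathcal U$ is $L$-invariant, and the restriction of $L$ to it does not depend on the off-diagonal entries of $H$ when $W$ is fixed. The range of $P_T$ is $\mathcal U\oplus\operatorname{span}\{U_i:i\in S\}$.*

*Proof.* All weights are nonnegative. The first two contributions give a vertex of node $i$ the weighted degree $w_i+(H_{ii}-1/\kappa-w_i)/2<1/4$, so their Laplacian has norm at most $1/2$. The third acts as $1/\kappa$ on $\mathbf 1^\perp$. This proves the spectral bound.

The off-diagonal entries of $H$ contribute exactly $\frac12\sum_{i\ne j}H_{ij}U_iU_j^\top$ to $L$, and this term vanishes on $\mathcal U$. The rest of $L$ multiplies $U_i$ by $w_i+(H_{ii}-1/\kappa-w_i)+1/\kappa=H_{ii}$. Hence $LU=UH$, and $\mathcal U$ is invariant by symmetry. Finally, the range of $P_T$ is the orthogonal complement of $\{U_i:i\in T\}$. □

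Thus $P_T$ reproduces the dynamics on $\mathcal U$ exactly and replaces $H$ by $H_{SS}$. All principal submatrices of $H$ have their spectra in $[1/\kappa,1]$. For a rational vector $\psi$ on the nodes, define $e=e(s)$ and $\Phi(T)$ by
$$e_T=\psi_T,\qquad e_S=-(pI+H_{SS})^{-1}H_{ST}\psi_T,\qquad\Phi(T)=\frac{\|e/q\|}{\|q^{-1}\|}. \tag{10}$$
Clearly $\Phi(T)\ge|\psi_T|$. The next proposition turns $\Phi$ into a reduction error.

**Proposition 2.** *From a template and a vector $\psi$, one can construct in polynomial time a single-input system in $\mathcal N(\alpha,\kappa)$, with one pair of twins per light node, such that*
$$\tfrac12\tau\Phi(T)\le E(P_T)\le\tfrac32\tau\Phi(T)\quad\text{for all }T, \tag{11}$$
*and every clustering not of the form $P_T$ has error at least $\max_TE(P_T)$.*

*Proof.* First, we add a weakly coupled heavy node, numbered $0$ and written last. With $\xi=(H-\lambda I)\psi$, set
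$$H^\theta=\begin{bmatrix}H&-\theta\xi\\-\theta\xi^\top&\lambda+\theta^2\xi^\top\psi\end{bmatrix},\qquad\varphi=\begin{bmatrix}\psi\\1/\theta\end{bmatrix},\qquad W_{i0}=\theta\sum_j|\psi_j|.$$
Then $H^\theta\varphi=\lambda\varphi$, and $W_{i0}\ge\theta|\xi_i|$ because $\|H-\lambda I\|_2\le1$. Choose a rational $\theta>0$ so small that (9) holds and $4\kappa\Gamma^2\|H^\theta-H^0\|_2\le1$. Polynomially many bits suffice. Take the mirror network of this enlarged template.

Second, we construct a vector $f\in\mathcal U$ that separates all vertices other than twins. Number the nodes $0,1,2,\dots$. For node $i$, put $\mu=\nu_i^2$ and $z=(1,2,\dots,\mu-1,-\mu(\mu-1)/2)$, which is the single entry $0$ if $\mu=1$. Assign the values $in^4\mathbf 1+z$ to $V_i^+$ and $in^4\mathbf 1+n^2z$ to $V_i^-$, and subtract the overall mean. The resulting $f$ lies in $\mathcal U\cap\mathbf 1^\perp$, and $|f_v-f_{v'}|\ge1$ for distinct vertices that are not twins. With $t>0$ to be chosen, set
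$$F=U\varphi+tf,\qquad\text{so that}\qquad\eta=U\varphi/q+t(pI+L)^{-1}f. \tag{12}$$

By Lemma 3, $P_T$ reproduces the second term exactly. By (7), its error is $Ue^\theta/q$, where $e^\theta$ is defined by (10) with $H^\theta$ in place of $H$. On the imaginary axis, (5) bounds the resolvents involved by $\sqrt\kappa\,\Gamma$. The resolvent identity gives
$$|e^\theta-e^0|\le2\kappa\Gamma^2\|H^\theta-H^0\|_2\,|\psi_T|\le\tfrac12|\psi_T|.$$
Since $e^0=(e,0)$, this proves (11). Proposition 1 also gives $E(P_T)\le\Gamma\tau|\psi|$.

Any other clustering joins two vertices $v,v'$ that are not twins. Fix an integer $s\ge1$ with $p(s)\ge4|f|$. At this $s$, we have $|p(pI+L)^{-1}f-f|\le1/4$. Every $h\in\mathcal H_2$ satisfies $\|h\|\ge\sqrt{2s}\,|h(s)|$, so
$$E(P)\ge\mathcal D_{vv'}/\sqrt2\ge|\mathbf e_{vv'}^\top\eta(s)|\ge\frac{t/2-2|\varphi|}{p(s)}.$$
A value of $t$ with polynomially many bits makes this at least $\Gamma\tau|\psi|$. □

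We say that $T$ *exposes* a heavy node $i$ if $H_{ii}=\lambda$, $H_{ij}=0$ for all $j\in S\setminus\{i\}$, and $\sum_{j\in T}H_{ij}\psi_j=-\beta$. Such a node is a spurious oscillator of the reduced model, tuned to the driven mode.

**Lemma 4.** *Let $c_0=1/(400\Delta)$.*

1) *If $\psi'$ agrees with $\psi$ on $T$ and $(H-\lambda I)\psi'$ vanishes on $S$, then $\Phi(T)\le3|\psi'|$.*
2) *If $T$ exposes $\ell$ nodes, then $\Phi(T)\ge c_0\Gamma\sqrt\ell$.*

*Proof.* In the first case, $H_{ST}\psi_T=(\lambda I-H_{SS})\psi'_S$. Hence $e/q$ equals $\psi'/q$ minus the vector $(pI+H_{SS})^{-1}\psi'_S$ extended by zeros. By (4), the latter has norm at most $\sqrt{\kappa\lambda}\,|\psi'|\,\|q^{-1}\|$, and $\kappa\lambda=5/4$.

In the second case, $e_i=\beta/q$ at every exposed node. Apply (8) and $\beta\sqrt\kappa\ge1/(200\Delta)$. □

### B. Polynomial-Time Selection

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all rational $\alpha>0$ and $\kappa\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every single-input system in $\mathcal N(\alpha,\kappa)$ and every $r$, a clustering with at most $r$ clusters and error at most $c\,\Gamma E_r^*$.*

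*Proof.* Take an instance from Lemma 2 and add all $3k$ singletons to the family. In a no-instance,
$$\text{any $k$ or fewer members leave at least $\gamma k$ elements uncovered.} \tag{13}$$
Indeed, list the chosen members in any order. Those that cover three new elements are disjoint triples, so at most $2k+(1-\gamma)k$ elements are covered.

Create a heavy node $g_i$ for each element $i$ and a light node $d_A$ for each member $A$. Set $H_{g_id_A}=-\beta$ when $i\in A$. Condition (9) holds because $(\Delta+1)\beta/\nu<1/(4\kappa)$ and $3\nu\beta<1/16$.

Let $\psi$ be $0$ at heavy nodes, $1$ at triples, and $1-\deg(i)$ at the singleton $\{i\}$, where $\deg(i)$ counts the triples containing $i$. Then
$$\sum_{A\ni i}\psi_{d_A}=1\quad\text{for all }i,\qquad|\psi|\le2\Delta\sqrt k. \tag{14}$$
Apply Proposition 2. With $m$ the number of light nodes, put $r=n-(m-k)$. Thus $P_T$ has at most $r$ clusters exactly when at most $k$ light nodes lie outside $T$.

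In a yes-instance, let $T$ contain all light nodes except those of $k$ disjoint triples. Let $\psi'$ equal $\psi$ on $T$ and zero elsewhere. Each sum in (14) loses exactly one term, equal to $1$, so $(H-\lambda I)\psi'$ vanishes on $S$. Lemma 4 and (11) give
$$E_r^*\le9\Delta\tau\sqrt k.$$

In a no-instance, every $P_T$ with at most $r$ clusters exposes at least $\gamma k$ nodes, by (13) and (14). No other clustering does better, so
$$E_r^*\ge\tfrac12c_0\Gamma\tau\sqrt{\gamma k}.$$
For $c<c_0\sqrt\gamma/(18\Delta)$, running the supposed algorithm and computing its error distinguishes the two cases. □

The large term $tf$ in (12) makes both of these errors small relative to $\|\eta\|$. With many inputs, the gap can be moved to a constant relative error.

**Theorem 3.** *There are absolute constants $0<c<C$ such that, for every rational $0<\alpha<c/C$, the following is NP-hard. Given $r$ and a system in $\mathcal N(\alpha,2)$ with any number of inputs, distinguish $E_r^*\le C\alpha\|\eta\|$ from $E_r^*\ge c\|\eta\|$.*

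*Proof.* Take $\kappa=2$, so that $\nu=2$, and use the nodes, couplings and vector $\psi$ from the proof of Theorem 2. Add a heavy node $o_i$ for each element, set $H_{o_ig_i}=-\alpha\beta$, and set all diagonal entries to $\lambda$. Every $w_i$ is below $1/8$, so (9) holds. Use the mirror network directly, again with $r=n-(m-k)$. Here $n=\Theta(k)$.

Let $\varphi$ be $1$ at $o_i$, $0$ at $g_i$, and $-\alpha\psi$ at the light nodes. By (14), $H\varphi=\lambda\varphi$. Take
$$F=[\,U\varphi,\ \Pi_0\,],\qquad\Pi_0=I-\tfrac12UU^\top-\tfrac1n\mathbf 1\mathbf 1^\top.$$
The matrix $\Pi_0$ projects onto $\mathcal U\cap\mathbf 1^\perp$ and commutes with $L$. By (4), $\|\eta\|^2=\Theta(k/\alpha)$.

In a yes-instance, the set $T$ used above satisfies $H_{ST}\varphi_T=0$. Then (7) gives $E(P_T)=\tau\alpha|\psi_T|=O(\alpha\|\eta\|)$.

Now consider a no-instance and any $P$ with at most $r$ clusters. Let $N$ count the vertices whose cluster is neither a singleton nor a pair of twins. For distinct vertices $v,v'$ that are not twins,
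$$2\alpha\mathcal D_{vv'}^2\ge|\Pi_0\mathbf e_{vv'}|^2=2-\tfrac12|U^\top\mathbf e_{vv'}|^2\ge1.$$
Each of the $N$ vertices has at least $|\mathcal C|/3$ such partners in its cluster $\mathcal C$. Hence (6) gives $E(P)^2\ge N/(12\alpha)$, which suffices if $N\ge\gamma k/8$.

Otherwise, let $T$ contain the light nodes whose twins form a cluster. Since $n-r\le|T|+N$, at most $k+N$ light nodes lie outside $T$. By (13), their sets leave at least $\gamma k-3N$ elements uncovered. For at least $\gamma k-4N\ge\gamma k/2$ of these elements $i$, all vertices of $o_i$ and $g_i$ are singleton clusters.

For such $i$, the plane spanned by $U_{o_i}$ and $U_{g_i}$ lies in the range of $P$. It is invariant under $\Pi L\Pi$, because $\Pi U_j=0$ for $j\in T$. The coefficient of $U_{g_i}$ in the first column of $\hat\eta$ is therefore
$$\frac{\alpha\beta}{q^2-\alpha^2\beta^2},$$
whereas in $\eta$ it is zero. By (5), $|q|\ge\alpha\beta$ on the imaginary axis. So this coefficient has norm at least $\frac12\alpha\beta\|q^{-2}\|\ge\frac14\beta\|q^{-1}\|$, by (8). Summing over $i$ gives $E(P)^2=\Omega(k/\alpha)$. □

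### C. Hierarchical and Response-Based Selection

The next two results allow unlimited computation.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all rational $\alpha>0$ and $\kappa\ge2$, some single-input system in $\mathcal N(\alpha,\kappa)$ has the following property. Every dendrogram satisfies*
$$\min_{r\le n-1}E(P^{(r)})>0=E_{n-1}^*\qquad\text{or}\qquad\min_{r\le n-2}E(P^{(r)})\ge c\,\Gamma E_{n-2}^*>0.$$

*Proof.* Take light nodes $d_0,d_1,d_2$ and heavy nodes $g_1,g_2$, with
$$H_{d_0d_i}=-\tfrac1{64},\qquad H_{g_id_i}=-\beta,\qquad H_{g_id_0}=2\beta\qquad(i=1,2).$$
Condition (9) holds since $1/32+4\nu\beta<1/16$ and $3\beta/\nu<1/(4\kappa)$. Let $\psi$ be $1$ at $d_1,d_2$ and zero elsewhere, and apply Proposition 2.

We have $\Phi(\{d_0\})=0$, while every other nonempty $T$ has $\Phi(T)\ge1$. A dendrogram that avoids the first alternative must therefore begin by merging the twins of $d_0$. Every proper superset of $\{d_0\}$ exposes $g_1$ or $g_2$, so all later levels have error at least $c_0\Gamma\tau/2$.

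For $T=\{d_1,d_2\}$, however, the first part of Lemma 4 applies to the vector $\psi'$ obtained from $\psi$ by placing $1/2$ at $d_0$. Hence $0<E_{n-2}^*\le7\tau$. □

In this example, a first merge with exactly zero error spoils every later level. The theorem thus also covers the greedy rule that minimizes the true error at each step.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all rational $\alpha>0$ and $\kappa\ge2$, two single-input systems in $\mathcal N(\alpha,\kappa)$ have the same transfer function $\eta$, and every clustering with at most $n-1$ clusters satisfies $E(P)\ge c\,\Gamma E_{n-1}^*>0$ for at least one of them.*

*Proof.* Take light nodes $d_1,d_2$ and a heavy node $g$, with $W_{gd_1}=W_{gd_2}=\beta$. Let $\psi$ be $1$ at $d_1,d_2$ and $0$ at $g$. In template $j\in\{1,2\}$, set $H_{gd_j}=-\beta$ and $H_{gd_{3-j}}=0$.

Apply Proposition 2 with common values of $\theta$ and $t$. The enlarged templates have the same $W$, the same diagonal and the same $\varphi$. By Lemma 3 and (12), the transfer functions coincide.

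In system $j$, we have $\Phi(\{d_{3-j}\})=1$, so $0<E_{n-1}^*\le3\tau/2$. On the other hand, every $T$ containing $d_j$ exposes $g$. Each nonempty $T$ therefore has error at least $c_0\Gamma\tau/2$ in one of the systems, and clusterings not of the form $P_T$ have at least this error in both. □

**Remark 1.** *The dissimilarities, the network controllability Gramian of [1], and all trajectories starting from rest are determined by $\eta$. Theorem 5 applies to every selection rule based only on these data.*

## V. STAR NETWORK EXAMPLE

One might hope to escape the preceding bounds by using more clusters than requested. The following example rules this out when the damping is part of the input. We no longer normalize the spectrum of $L$.

**Theorem 6.** *Let $0<\varepsilon<1$ be rational, either fixed or given in binary. For single-input systems (1) on a weighted star, with $\alpha$ allowed to be exponentially small in the input length, it is NP-hard to distinguish between*
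$$E_5^*\le\varepsilon\|\eta\|\qquad\text{and}\qquad E_{n-1}^*\ge\|\eta\|.$$

*Proof.* We reduce from Subset Sum with positive integers $c_1,\dots,c_\ell$ and target $0<t\le\sum c_i$. We may assume $\ell\ge22$. The input will excite one mode, whose frequency survives a proper reduction only if the instance is solvable.

*Step 1: the integers.* Put $m=\ell+1$, $B=10m$, $Z=1+\sum c_i$ and $Z'=Z\ell(\ell+1)/2$. Let $a_1,\dots,a_{2m}$ be
$$1-B(t+Z'),\qquad-1-B(Z-1-t+Z'),\qquad B(iZ+c_i),\quad BiZ\quad(1\le i\le\ell).$$
They are distinct, nonzero, and sum to zero. Write $a(\mathcal C)=\sum_{i\in\mathcal C}a_i$.

If the instance is solvable, then $a_1$ and one number from each of the $\ell$ pairs sum to $1$. This splits the integers into two sets of size $m$ with sums $\pm1$. Conversely, a set with sum $1$ contains $a_1$ but not $a_2$, as is seen modulo $B$. Subtracting $1$, dividing by $B$ and reducing modulo $Z$ then gives a solution. A set with sum $-1$ has a complement with sum $1$. In an unsolvable instance, therefore, every $a(\mathcal C)$ is zero or has modulus at least $B-1$.

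*Step 2: the star.* The star has a hub, $2m$ stiff leaves and three soft leaves, so $n=2m+4\ge50$. Leaf $i$ has spring constant $1+y_i$, and $\bar y_{\mathcal C}$ denotes the mean of $y$ over $\mathcal C$. For the stiff leaves, set
$$y_i=2n(1+\theta a_i),\qquad\theta=\frac{\varepsilon}{100\sum_j|a_j|}.$$
For a partition $A$ of the stiff leaves, define
$$h(A)=\sum_{\mathcal C\in A}\frac{|\mathcal C|}{\bar y_{\mathcal C}}=\frac1{2n}\Big(2m+\theta^2\sum_{\mathcal C\in A}\frac{a(\mathcal C)^2}{|\mathcal C|+\theta a(\mathcal C)}\Big). \tag{15}$$
Let $h_0<1$ be its value for singletons. Let $h_1$ be the value of the right-hand side for two classes of size $m$ with sums $\pm1$.

For $h_1$, the last sum in (15) lies in $(0,2)$. A class with $|a(\mathcal C)|\ge B-1$ contributes more than $2$ to that sum. Consequently, $h(A)\ne h_1$ for every $A$ in an unsolvable instance. Moreover, $\delta=h_0-h_1$ satisfies $0<\delta\le10^{-4}\varepsilon^2/n$.

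Choose a rational $\zeta>0$ with $\delta/8\le\zeta^2\le\delta/5$, and put
$$w=\frac{2\zeta^2}{\delta(1-\zeta^2)}\in\Big[\frac14,\frac12\Big],\qquad\frac1z=n+h_0-\frac2{w(1-\zeta^2)}\ge40.$$
Give the soft leaves the values $y=-w(1+\zeta)$, $-w(1-\zeta)$ and $-z$. All spring constants exceed $1/4$, so all nonzero eigenvalues of $L$ do too.

*Step 3: the resonance.* A cluster of leaves has $\bar y_{\mathcal C}>0$ if it contains a stiff leaf, and $\bar y_{\mathcal C}<0$ otherwise. The reduced network is again a star. Its leaf equations show that an eigenvector for the eigenvalue $1$ must, up to scaling, equal $1$ on the hub's cluster and $1+1/\bar y_{\mathcal C}$ on every other cluster. The remaining equation says that the mass-weighted sum of these values is zero. Hence $1$ is a reduced eigenvalue exactly when
$$\chi:=n+\sum_{\mathcal C\not\ni\text{hub}}\frac{|\mathcal C|}{\bar y_{\mathcal C}}=0.$$
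The choice of $z$ gives $\chi=0$ for the unreduced star. Let $\phi$ be its eigenvector with hub entry $1$, and set $F=\phi$. Then $\eta=\phi/(p+1)$. Merging the first two soft leaves raises $\chi$ by exactly $\delta$.

*Step 4: solvable instances.* Use five clusters: the hub, the two halves of the stiff leaves, the first two soft leaves, and the third soft leaf. Then $\chi=h_1-h_0+\delta=0$. Let $\hat\phi$ be the reduced eigenvector, lifted to $\mathbb R^n$, with hub entry $1$.

The entries of $\phi-\hat\phi$ have modulus at most $4\theta|a_i|/n$ at stiff leaves and $5\zeta$ at the first two soft leaves, and they vanish elsewhere. Thus $|\phi-\hat\phi|\le\varepsilon/4$. The reduced response to $\hat\phi$ is $\hat\phi/(p+1)$. By (4), the reduced response to $\phi-\hat\phi\perp\mathbf 1$ has norm at most $2|\phi-\hat\phi|/\sqrt{2\alpha}$. Since $|\phi|\ge1$, for every $\alpha$ we obtain
$$E_5^*\le3|\phi-\hat\phi|/\sqrt{2\alpha}\le\varepsilon\|\eta\|.$$

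*Step 5: unsolvable instances.* We claim that $\chi\ne0$ for every clustering with fewer than $n$ clusters. By convexity of $1/y$ for $y>0$, merging soft leaves raises $\chi$, while merging stiff leaves strictly lowers it. There are three cases.

- A soft leaf shares a cluster with the hub or a stiff leaf. The negative terms of $\chi$ then rise in total by more than $1$, and the positive terms fall by at most $h_0<1$. So $\chi>0$.
- The first case fails, and the third soft leaf is merged with another soft leaf. Its cluster contributes at least $-20$, whereas that leaf alone contributed $-1/z\le-40$. Again $\chi>0$.
- Otherwise, $\chi=h-h_1$ if the first two soft leaves are merged, and $\chi=h-h_0$ if they are not. Here $h$ is the contribution of the stiff clusters. If the hub absorbs a stiff leaf, then $h\le h_0-1/(4n)<h_1$. If it does not, then $h=h(A)\ne h_1$, and $h=h_0$ only when all stiff leaves are singletons.

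This proves the claim.

Let $d$ be a common denominator of the spring constants, and let $\Lambda=\lceil\operatorname{tr}L\rceil$. The nonzero determinant of $P^\top LP-P^\top P$ has modulus at least $d^{-n}$, and $\det P^\top P\le n^n$. All reduced eigenvalues $\hat\lambda_j$ lie in $[0,\Lambda]$, so
$$|\hat\lambda_j-1|\ge\sigma:=(dn\Lambda)^{-n}.$$
Choose $\alpha=\sigma/(3\Lambda)$, which has polynomially many bits. Let $\hat\phi_j$ be orthonormal lifted eigenvectors for the nonzero $\hat\lambda_j$. By (3),
$$E(P)^2-\|\eta\|^2=\sum_j(\hat\phi_j^\top\phi)^2\left[\frac1{2\alpha\hat\lambda_j}-\frac{4\alpha}{(\hat\lambda_j-1)^2+2\alpha^2(\hat\lambda_j+1)}\right].$$
Every bracket is nonnegative because $8\alpha^2\Lambda\le\sigma^2$. Hence $E(P)\ge\|\eta\|$. □

## VI. CONCLUSION

For networks with unit masses and uniform damping, the dissimilarity-based method of [1] can be improved from an unbounded loss to a loss of order $\Gamma$. No better order is possible for a method that remains hierarchical, reads only the responses, or, unless $\mathrm P=\mathrm{NP}$, runs in polynomial time. The constants have not been optimized.

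The lower bounds concern the Galerkin model (2). They do not cover methods that refit the reduced coefficients after clustering, or that abandon clusters as in [2]. The sharp factor for nonproportional damping, and the benefit of extra clusters at fixed $\Gamma$, are not determined here.
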